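# THE HARDEST THRESHOLD FOR MEAN-SHIFT SIMULATION OF THE MULTIVARIATE NORMAL TAIL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to simulate from the tail of a multivariate normal law is to shift the mean to the most likely point of the tail. For a fixed covariance matrix, the resulting independence sampler mixes in time polynomial in the Mahalanobis norm $\gamma$ of that point. We ask which threshold makes the sampler slowest at a given $\gamma$, and how slow it then is when the dimension may grow. For every nonsingular covariance matrix the hardest threshold is unique, and is characterized by a mean overshoot that is a positive multiple of the threshold. For discretizations of a continuous, nondegenerate Gaussian process with positive covariance on an infinite compact set, the worst-case mixing time is always superpolynomial and subexponential in $\gamma$. For Brownian motion at $d$ equally spaced dates we obtain sharp asymptotics on both sides of a transition at $d\approx\gamma^{2/3}$. When $M=\ln(d/\gamma^{2/3})$ and $\gamma^2/M$ both diverge, the hardest barrier is asymptotically a square root after a linear start, and the logarithm of the mixing time is asymptotic to $\frac a2(\gamma M)^{2/3}$, where $-a$ is the first zero of the Airy function.

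## 1 INTRODUCTION

The tail $\overline\Phi$ of the standard normal density $\phi$ is smaller than its Chernoff bound by a factor that is governed by the ratio of (Mills 1926):

$$\frac{\exp(-\gamma^2/2)}{\overline\Phi(\gamma)}\simeq\sqrt{2\pi}\,\gamma,\qquad\gamma\uparrow\infty.$$

(We write $f\simeq g$ when $f/g\to1$, and use $\mathcal O$, $o$ and $\Theta$ in the usual sense. Inequalities and absolute values of vectors are componentwise.)

The same factor can be defined in $d$ dimensions. Let $\boldsymbol Y\sim\mathsf N(\mathbf 0,\Sigma)$ with $\Sigma$ nonsingular, let $\phi_\Sigma$ be its density, and put $\ell(\boldsymbol l)=\mathbb P(\boldsymbol Y\ge\boldsymbol l)$. Throughout, norms and angles refer to the inner product $\langle\boldsymbol x,\boldsymbol y\rangle=\boldsymbol x^\top\Sigma^{-1}\boldsymbol y$. Let $\boldsymbol x^*$ be the point of least norm in $\{\boldsymbol x\ge\boldsymbol l\}$. We call $\|\boldsymbol x^*\|$ the *index* of the threshold $\boldsymbol l$, and we call

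$$c(\boldsymbol l)=\frac{\exp(-\|\boldsymbol x^*\|^2/2)}{\ell(\boldsymbol l)}\tag{1}$$

its *cost*. The name comes from simulation with the classical proposal $\mathsf N(\boldsymbol x^*,\Sigma)$ (Sadowsky and Bucklew 1990). The independence sampler with this proposal mixes in $\Theta(c)$ steps, and the importance sampling estimator of $\ell$ has relative second moment at most $c$.

Both methods were analyzed in (Botev, Mackinlay, and Chen 2017), where a Markov chain is called *logarithmically efficient* if its mixing time is polynomial in the rarity parameter. Using the asymptotics of (Savage 1962) and (Hashorva and Hüsler 2003), these authors show that, for fixed $\Sigma$, the cost grows like the product of the Lagrange multipliers of the active constraints. They expect poor performance when all constraints are active. They then apply the methods to a barrier option with $d=264$ monitoring dates.

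The degree of their polynomial can be as large as $d$, and in such an application $d$ is only a discretization parameter. This suggests a question: *at a given rarity, which threshold is the hardest, and how hard is it?* We therefore study

$$\Lambda(\gamma)=\sup\{\ln c(\boldsymbol l):\ \|\boldsymbol x^*\|\le\gamma\}.\tag{2}$$

Our answer has three parts.

First, for every $\Sigma$ and $\gamma>0$ the supremum is attained at exactly one threshold (Theorem 1). It is the only vector of norm $\gamma$ for which $\mathbb E[\boldsymbol Y-\boldsymbol l\mid\boldsymbol Y\ge\boldsymbol l]$ is a positive multiple of $\boldsymbol l$, and all its constraints are active.

Second, a symmetric small-ball problem determines $\Lambda$ within a factor of two (Theorem 2). For a continuous, nondegenerate Gaussian process with positive covariance on an infinite compact set, this separates the two notions of efficiency. Uniformly over grids and thresholds, the estimator is always logarithmically efficient and the chain never is (Corollary 1).

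Third, for Brownian motion the constants can be found. Let $-a=-2.338\ldots$ be the first zero of the Airy function. For all dates $0<t_1<\dots<t_d$ and all barriers,

$$\ln c\le\frac{a}{2^{2/3}}\Big(\ln\frac1\ell\Big)^{1/3}\Big(4+\ln\frac{t_d}{t_1}\Big)^{2/3},\tag{3}$$

and the constant $a/2^{2/3}$ cannot be reduced (Theorem 3 and Corollary 2). For equally spaced dates, Theorem 4 gives the leading term of $\Lambda$ both when $d/\gamma^{2/3}\to0$ and when $d/(1+\gamma^{2/3})\to\infty$.

The closest earlier results concern a threshold of prescribed shape. For a constant threshold, the factor (1) is polynomial for very smooth processes under a nondegeneracy condition (Chakrabarty and Samorodnitsky 2018). For rough processes it was linked to small-ball probabilities in (Wu, Chakrabarty, and Samorodnitsky 2019), where $\ln c$ is shown to be of order $\gamma^{2/3}$ for certain Markov processes. More recently, (Dębicki, Hashorva, and Novikov 2026) found the order of $\ln c$ for fractional Brownian motion with Hurst index below $1/2$. The Airy function is known to govern Brownian motion above a concave curve (Ferrari and Spohn 2005), and the survival exponents of square-root boundaries go back to (Breiman 1967) and (Uchiyama 1980). With a different, sequential proposal, (Botev 2017) obtains bounded relative error for fixed $\Sigma$ along rays of positive thresholds. To our knowledge, the extremal problem (2) has not been studied.

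Section 2 collects the facts we need about the mean shift. Section 3 identifies the hardest threshold, and Section 4 estimates its cost for general covariances. Sections 5 and 6 treat barrier options, first with arbitrary dates and then with equally spaced ones.

## 2 THE COST OF THE MEAN SHIFT

The Karush-Kuhn-Tucker conditions characterize $\boldsymbol x^*$ and the multiplier $\boldsymbol\lambda$:

$$\boldsymbol x^*=\Sigma\boldsymbol\lambda\ge\boldsymbol l,\qquad\boldsymbol\lambda\ge\mathbf 0,\qquad\boldsymbol\lambda^\top(\boldsymbol x^*-\boldsymbol l)=0.$$

In particular, $\boldsymbol x^*=\boldsymbol l$ whenever $\Sigma^{-1}\boldsymbol l\ge\mathbf 0$. The target density is $\pi(\boldsymbol y)=\phi_\Sigma(\boldsymbol y)\mathbb I\{\boldsymbol y\ge\boldsymbol l\}/\ell$, and its ratio to the proposal density is

$$w(\boldsymbol y)=\frac{\pi(\boldsymbol y)}{\phi_\Sigma(\boldsymbol y-\boldsymbol x^*)}=c\,\exp(-\boldsymbol\lambda^\top(\boldsymbol y-\boldsymbol l))\,\mathbb I\{\boldsymbol y\ge\boldsymbol l\}.$$

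Hence $\max w=w(\boldsymbol x^*)=c\ge1$.

From a state $\boldsymbol y\ge\boldsymbol l$, the sampler proposes $\boldsymbol Y'\sim\mathsf N(\boldsymbol x^*,\Sigma)$ and accepts with probability $1\wedge w(\boldsymbol Y')/w(\boldsymbol y)$. Its kernel is bounded below by $\pi/c$, and at $\boldsymbol x^*$ it rejects with probability $1-1/c$. Its largest total variation error after $t$ steps is therefore exactly $(1-1/c)^t$, attained from the start $\boldsymbol x^*$ (Mengersen and Tweedie 1996, Wang 2022). The number $T$ of steps needed for error $\epsilon$ from the worst start thus satisfies

$$(c-1)\ln(1/\epsilon)\le T\le c\ln(1/\epsilon)+1.$$

We also consider *mixtures of shifts*, that is, densities $q(\boldsymbol y)=\mathbb E\,\phi_\Sigma(\boldsymbol y-\boldsymbol\mu)$ with $\boldsymbol\mu$ random. Since $q\le\phi_\Sigma(\mathbf 0)$, we have $\pi(\boldsymbol x^*)/q(\boldsymbol x^*)\ge c$, so no such proposal reduces $T$. The importance sampling estimator with proposal $q$ has relative second moment $R_q=\int\pi^2/q$. For the single shift to $\boldsymbol x^*$ we write $R$, so that $R=\mathbb E_\pi w\le c$.

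Define

$$\Psi(\boldsymbol\lambda)=-\ln\mathbb E\big[\exp(-\boldsymbol\lambda^\top\boldsymbol Y)\,\mathbb I\{\boldsymbol Y\ge\mathbf 0\}\big],$$

and let $\mathcal D(\boldsymbol Z)$ be the relative entropy of the law of $\boldsymbol Z$ with respect to $\mathsf N(\mathbf 0,\Sigma)$. Our upper bounds come from the following form of the Gibbs variational principle.

**Lemma 1 (Entropy Bound)** For every threshold $\boldsymbol l$ and every integrable random vector $\boldsymbol Z\ge\mathbf 0$,

$$\ln c(\boldsymbol l)\le\Psi(\boldsymbol\lambda)\le\mathcal D(\boldsymbol Z)+\boldsymbol\lambda^\top\mathbb E\boldsymbol Z=\mathcal D(\boldsymbol Z)+\langle\boldsymbol x^*,\mathbb E\boldsymbol Z\rangle.$$

The first inequality is an equality if and only if $\boldsymbol l=\boldsymbol x^*$. In that case the second is an equality when $\boldsymbol Z$ is the overshoot $\boldsymbol Y-\boldsymbol l$ under $\pi$.

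*Proof.* A translation gives $\ell(\boldsymbol x^*)=\exp(-\|\boldsymbol x^*\|^2/2-\Psi(\boldsymbol\lambda))$. Moreover $\ell(\boldsymbol l)\ge\ell(\boldsymbol x^*)$, with equality only if $\boldsymbol l=\boldsymbol x^*$. The overshoot over $\boldsymbol x^*$ has density $\phi_\Sigma(\boldsymbol z)\exp(\Psi(\boldsymbol\lambda)-\boldsymbol\lambda^\top\boldsymbol z)\mathbb I\{\boldsymbol z\ge\mathbf 0\}$. The gap in the second inequality is the relative entropy of $\boldsymbol Z$ with respect to this density. □

## 3 THE HARDEST THRESHOLD

Let $\boldsymbol m=\boldsymbol m(\boldsymbol l)=\mathbb E[\boldsymbol Y\mid\boldsymbol Y\ge\boldsymbol l]$. Differentiating $\ell(\boldsymbol l)=\int_{\boldsymbol z\ge\mathbf 0}\phi_\Sigma(\boldsymbol z+\boldsymbol l)\,\mathrm d\boldsymbol z$ gives

$$-\nabla\ln\ell(\boldsymbol l)=\Sigma^{-1}\boldsymbol m>\mathbf 0.\tag{4}$$

The inequality holds because $-\partial\ell/\partial l_k$ is the integral of $\phi_\Sigma$ over a face of the orthant.

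**Theorem 1 (Hardest Threshold)** Let $\gamma>0$.

(a) The supremum (2) is attained at exactly one threshold $\boldsymbol l_\gamma$, which is the only solution of

$$\|\boldsymbol l\|=\gamma,\qquad\boldsymbol m(\boldsymbol l)-\boldsymbol l=\theta\,\boldsymbol l\quad\text{for some }\theta>0.\tag{5}$$

All components of $\boldsymbol l_\gamma$ and all its $d$ multipliers are positive.

(b) With $\rho=\theta\gamma$, we have $\Lambda(\gamma')\le\Lambda(\gamma)+(\gamma'-\gamma)\rho$ for all $\gamma'\ge0$.

(c) At the threshold $\boldsymbol l_\gamma$, for every mixture of shifts $q$,

$$\ln R\ge2\Lambda(\gamma)-\Lambda(2\gamma),\qquad\ln R_q\ge\Lambda(\gamma)-\gamma\rho-\rho^2/2.$$

*Proof.* Let $\boldsymbol l$ minimize $\ell$ over the ellipsoid $\|\boldsymbol l\|\le\gamma$. By (4) the gradient does not vanish, so $\|\boldsymbol l\|=\gamma$ and the Lagrange condition reads $\boldsymbol m=\zeta\boldsymbol l$ with $\zeta>0$. Thus $\Sigma^{-1}\boldsymbol l>\mathbf 0$. Since $\boldsymbol m>\boldsymbol l$, we get $(\zeta-1)\gamma^2=\langle\boldsymbol l,\boldsymbol m-\boldsymbol l\rangle>0$. Hence (5) has a solution.

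Now let $\boldsymbol l$ be any solution. Then $\boldsymbol l=(\boldsymbol m-\boldsymbol l)/\theta>\mathbf 0$, and (4) gives $\Sigma^{-1}\boldsymbol l>\mathbf 0$, so that $\boldsymbol x^*=\boldsymbol l$. Its overshoot $\boldsymbol Z$ has mean $\theta\boldsymbol l$, and Lemma 1 gives $\ln c(\boldsymbol l)=\mathcal D(\boldsymbol Z)+\gamma\rho$.

Use the same $\boldsymbol Z$ for another threshold $\boldsymbol l'$, whose point of least norm $\boldsymbol x'$ satisfies $\|\boldsymbol x'\|\le\gamma'$. By Lemma 1 and the Cauchy-Schwarz inequality,

$$\ln c(\boldsymbol l')\le\mathcal D(\boldsymbol Z)+\theta\langle\boldsymbol x',\boldsymbol l\rangle\le\ln c(\boldsymbol l)+(\gamma'-\gamma)\rho.$$

When $\gamma'=\gamma$, equality throughout forces $\boldsymbol l'=\boldsymbol x'$ and $\boldsymbol x'=\boldsymbol l$. Every solution of (5) is therefore the unique maximizer. This proves (a) and (b).

For (c), the formula for $w$ gives $\ln R=2\Psi(\boldsymbol\lambda)-\Psi(2\boldsymbol\lambda)$, and $\Psi(2\boldsymbol\lambda)=\ln c(2\boldsymbol l)\le\Lambda(2\gamma)$. Next, since $\|\boldsymbol m\|=\gamma+\rho$,

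$$J\stackrel{\rm def}{=}\mathbb E_\pi\ln\frac{\pi(\boldsymbol Y)}{\phi_\Sigma(\boldsymbol Y-\boldsymbol m)}=\ln\frac1\ell-\frac{\|\boldsymbol m\|^2}{2}=\Lambda(\gamma)-\gamma\rho-\frac{\rho^2}{2}.\tag{6}$$

The function $\ln\ell$ is concave (Prékopa 1973). Together with (4), this shows that for every $\boldsymbol v$,

$$\mathbb E_\pi\frac{\phi_\Sigma(\boldsymbol Y-\boldsymbol m-\boldsymbol v)}{\phi_\Sigma(\boldsymbol Y-\boldsymbol m)}=e^{-\langle\boldsymbol v,\boldsymbol m\rangle}\frac{\ell(\boldsymbol l-\boldsymbol v)}{\ell(\boldsymbol l)}\le1.$$

Averaging over $\boldsymbol v=\boldsymbol\mu-\boldsymbol m$ and applying Jensen's inequality twice, we obtain

$$\ln R_q\ge\mathbb E_\pi\ln\frac{\pi(\boldsymbol Y)}{q(\boldsymbol Y)}\ge J-\ln\mathbb E_\pi\frac{q(\boldsymbol Y)}{\phi_\Sigma(\boldsymbol Y-\boldsymbol m)}\ge J.\qquad\square$$

The same threshold is hardest if rarity is measured by probability. Indeed, suppose that $\ell(\boldsymbol l)\ge\ell(\boldsymbol l_\gamma)$. Then $c(\boldsymbol l)\le c(\boldsymbol l_\gamma)$, by the theorem if the index of $\boldsymbol l$ is at most $\gamma$, and by (1) otherwise.

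## 4 LOGARITHMIC EFFICIENCY IN UNBOUNDED DIMENSION

We use the Gaussian correlation inequality in the centered form of (Nakamura and Tsuji 2025, Theorem 2.4 and Lemma 2.6, combined as in their Section 2.2). It states that if $f_1,f_2\ge0$ are log-concave, with $0<\mathbb Ef_i(\boldsymbol Y)<\infty$ and $\mathbb E[\boldsymbol Yf_i(\boldsymbol Y)]=\mathbf 0$, then

$$\mathbb E[f_1(\boldsymbol Y)f_2(\boldsymbol Y)]\ge\mathbb Ef_1(\boldsymbol Y)\,\mathbb Ef_2(\boldsymbol Y).\tag{7}$$

For the upper bound we place a symmetric box inside the orthant, a device also used in (Wu, Chakrabarty, and Samorodnitsky 2019).

**Theorem 2 (Worst-Case Cost)** For every nonsingular $\Sigma$ and every $\gamma>0$, we have $\frac12B(\gamma)\le\Lambda(\gamma)\le B(\gamma)$, where

$$B(\gamma)=\inf_{\boldsymbol h>\mathbf 0}\Big\{\gamma\|\boldsymbol h\|+\tfrac12\|\boldsymbol h\|^2-\ln\mathbb P(|\boldsymbol Y|\le\boldsymbol h)\Big\}.$$

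*Proof.* Let $\boldsymbol Z$ have the law of $\boldsymbol h+\boldsymbol Y$ given $|\boldsymbol Y|\le\boldsymbol h$. By symmetry, $\mathbb E\boldsymbol Z=\boldsymbol h$ and $\mathcal D(\boldsymbol Z)=\frac12\|\boldsymbol h\|^2-\ln\mathbb P(|\boldsymbol Y|\le\boldsymbol h)$. Lemma 1 gives the upper bound.

For the lower bound take $\boldsymbol l=\boldsymbol l_\gamma$ and $\boldsymbol h=\boldsymbol m-\boldsymbol l$, so that $\|\boldsymbol h\|=\rho$ by (5). The functions $f_1(\boldsymbol z)=e^{-\langle\boldsymbol m,\boldsymbol z\rangle}\mathbb I\{\boldsymbol z\ge-\boldsymbol h\}$ and $f_2(\boldsymbol z)=f_1(-\boldsymbol z)$ are log-concave. They are centered, because $f_1\phi_\Sigma$ is proportional to $\pi(\cdot+\boldsymbol m)$. Each has expectation $\ell\,e^{\|\boldsymbol m\|^2/2}=e^{-J}$. Hence (7) gives $\mathbb P(|\boldsymbol Y|\le\boldsymbol h)\ge e^{-2J}$, and by (6),

$$\Lambda(\gamma)\ge\gamma\|\boldsymbol h\|+\tfrac12\|\boldsymbol h\|^2-\tfrac12\ln\mathbb P(|\boldsymbol Y|\le\boldsymbol h)\ge\tfrac12B(\gamma).\qquad\square$$

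We now let $\boldsymbol Y$ range over the discretizations of a process.

**Assumption 1 (Underlying Process)** $X$ is a centered Gaussian process with continuous paths on an infinite compact metric space. Its variances are at most one, and its finite-dimensional covariance matrices are nonsingular. There are $t_0$ and $\kappa>0$ such that $\mathbb C\mathrm{ov}(X_{t_0},X_t)\ge1/\kappa$ for all $t$.

For a finite set $S$, let $\Lambda_S$ be the function (2) for $\boldsymbol Y=(X_t)_{t\in S}$, and put $\Lambda_X=\sup_S\Lambda_S$. The small-ball function $b(\varepsilon)=-\ln\mathbb P(\sup_t|X_t|\le\varepsilon)$ is finite, positive, convex and nonincreasing on $(0,\infty)$. Hence the equation $b(\varepsilon)=\gamma\varepsilon$ has a unique root $\varepsilon_\gamma$.

**Corollary 1 (Between Polynomial and Exponential)** Under Assumption 1,

$$\tfrac12\gamma\varepsilon_\gamma\le\Lambda_X(\gamma)\le(1+\kappa)\gamma\varepsilon_\gamma+\tfrac12\kappa^2\varepsilon_\gamma^2.$$

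In particular, $\Lambda_X(\gamma)/\ln\gamma\to\infty$ and $\Lambda_X(\gamma)/\gamma\to0$ as $\gamma\uparrow\infty$.

*Proof.* The vector $\boldsymbol v=(\mathbb C\mathrm{ov}(X_{t_0},X_t))_{t\in S}$ satisfies $\|\boldsymbol v\|^2=\mathbb V\mathrm{ar}(\mathbb E[X_{t_0}\mid\boldsymbol Y])\le1$. The choice $\boldsymbol h=\kappa\varepsilon_\gamma\boldsymbol v\ge\varepsilon_\gamma\mathbf 1$ in Theorem 2 gives the upper bound.

Every $\boldsymbol h$ satisfies $h_k\le\|\boldsymbol h\|\Sigma_{kk}^{1/2}\le\|\boldsymbol h\|$. Separating the cases $\|\boldsymbol h\|\ge\varepsilon_\gamma$ and $\|\boldsymbol h\|<\varepsilon_\gamma$, we find

$$B(\gamma)\ge\min\Big\{\gamma\varepsilon_\gamma,\ -\ln\mathbb P\big(\max_{t\in S}|X_t|\le\varepsilon_\gamma\big)\Big\}.$$

The right side tends to $\gamma\varepsilon_\gamma$ as $S$ increases to a dense set. This proves the lower bound.

Since $b$ is finite, $\varepsilon_\gamma\to0$, and so $\Lambda_X=o(\gamma)$. Any $j$ values of the process have a bounded joint density, so $b(\varepsilon)\ge j\ln(1/\varepsilon)-C_j$ for every $j$. Comparing $\varepsilon_\gamma$ with $\gamma^{-1/2}$ gives $\gamma\varepsilon_\gamma\ge\min\{\sqrt\gamma,\frac j2\ln\gamma-C_j\}$. As $j$ is arbitrary, $\Lambda_X/\ln\gamma\to\infty$. □

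Thus no polynomial in $\gamma$ bounds the mixing time over all grids and thresholds. On the other hand, $c\ge1$ implies $\|\boldsymbol x^*\|^2\le2\ln(1/\ell)$. Hence $\ln R=o(\sqrt{\ln(1/\ell)})$ uniformly as $\ell\downarrow0$, and the estimator remains logarithmically efficient.

Known small-ball estimates give the rates. For fractional Brownian motion on $[1/2,1]$ with any Hurst index $H\in(0,1)$, we have $b(\varepsilon)=\Theta(\varepsilon^{-1/H})$ (Li and Shao 2001), so that

$$\Lambda_X(\gamma)=\Theta\big(\gamma^{1/(1+H)}\big).$$

For the covariance $\exp(-(s-t)^2)$ on $[0,1]$, we have $b(\varepsilon)=\Theta(\ln^2(1/\varepsilon)/\ln\ln(1/\varepsilon))$ (Aurzada et al. 2009), so that $\Lambda_X(\gamma)=\Theta(\ln^2\gamma/\ln\ln\gamma)$.

## 5 EXAMPLE: DOWN-AND-OUT OPTIONS WITH CURVED BARRIERS

Suppose that a stock has price $S_t=S_0\exp((r-\sigma^2/2)t+\sigma W_t)$, where $W$ is a Wiener process. A digital option pays if $S_{t_k}\ge\beta_k$ at all the dates $0<t_1<\dots<t_d$. This is the event $\boldsymbol Y\ge\boldsymbol l$ with

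$$\Sigma_{ij}=\min\{t_i,t_j\},\qquad l_k=\frac{\ln(\beta_k/S_0)-(r-\sigma^2/2)t_k}{\sigma},$$

and every threshold arises from some barrier. Here $\|\boldsymbol x\|^2=\sum_k(x_k-x_{k-1})^2/(t_k-t_{k-1})$ with $x_0=t_0=0$. Put $L=\ln(t_d/t_1)$. By the Cauchy-Schwarz inequality,

$$\big\|(\sqrt{t_1},\dots,\sqrt{t_d})\big\|^2\le1+\int_{t_1}^{t_d}\frac{\mathrm dt}{4t}=\frac{L+4}{4}.\tag{8}$$

The worst case will be expressed through the lowest eigenvalue

$$g(u)=\min_\psi\int_0^\infty\Big\{\frac12\psi'(x)^2+\Big(\frac{x^2}{8}+\frac{ux}{4}-\frac14\Big)\psi(x)^2\Big\}\mathrm dx,\qquad u\in\mathbb R,\tag{9}$$

where $\psi(0)=0$ and $\int\psi^2=1$. As a minimum of increasing affine functions, $g$ is increasing and concave. Put $G(u)=g(u)+u^2/8$.

The process $U_\tau=W_t/\sqrt t$, with $t=t_1e^\tau$, is a stationary Ornstein-Uhlenbeck process with generator $\frac12\partial_x^2-\frac x2\partial_x$. The substitution $f=\psi/\sqrt\phi$ turns its Dirichlet form into

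$$\frac12\int f'^2\phi=\int\Big\{\frac12\psi'^2+\Big(\frac{x^2}8-\frac14\Big)\psi^2\Big\}.$$

After a translation by $u$, this identifies $G(u)$ as the lowest eigenvalue of $U$ killed on leaving $(u,\infty)$. Applying the spectral theorem to the constant function gives

$$\mathbb P\big(W_t\ge u\sqrt t\ \text{ for all }t\in[t_1,t_d]\big)\le\overline\Phi(u)\,e^{-LG(u)}.\tag{10}$$

If $u$ is the largest zero of the Hermite polynomial $\mathrm{He}_j$, then $\mathrm{He}_j$ is a positive eigenfunction on $(u,\infty)$, and $G(u)=j/2$. For example, $g(0)=1/2$ and $g(1)=7/8$.

For $u>0$ put $A(u)=\frac a2(u/2)^{2/3}$. The operator $-\frac12\partial_x^2+ux/4$ on the half-line has lowest Dirichlet eigenvalue $A(u)$, with eigenfunction $\mathrm{Ai}((u/2)^{1/3}x-a)$. The normalized square of this function has second moment $\frac8{15}a^2(2/u)^{2/3}$, by the standard Airy integrals (Vallée and Soares 2004). Dropping $x^2/8$ from (9) for a lower bound, and inserting this eigenfunction for an upper bound, we get

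$$A(u)-\frac14\le g(u)\le A(u)-\frac14+\frac{a^3}{30A(u)}.\tag{11}$$

In particular, $g(u)=\Theta((1+u)^{2/3})$ uniformly in $u\ge0$.

Theorem 1 suggests looking for a positive process whose mean is proportional to the barrier. We use an Ornstein-Uhlenbeck version of the diffusion of (Ferrari and Spohn 2005).

**Lemma 2 (A Positive Process With Square-Root Mean)** Let $u\ge0$, let $\psi$ be the positive minimizer in (9), and put $\omega_j=\int x^j\psi^2$. There is a random vector $\boldsymbol Z\ge\mathbf 0$ such that every $Z_k/\sqrt{t_k}$ has density $\psi^2$ and

$$\mathcal D(\boldsymbol Z)\le(L+4)\big(g(u)-u\omega_1/4\big).$$

There are absolute constants $C_1,C_2>0$ such that $\omega_1\ge C_1(1+u)^{-1/3}$ and $\omega_2\le C_2$.

*Proof.* Let $f=\psi/\sqrt\phi$, extended by zero to the negative half-line, and let $\mathcal E=\frac12\int f'^2\phi=g(u)-u\omega_1/4$. Reweight the law of $(U_\tau)_{0\le\tau\le L}$ by

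$$f(U_0)f(U_L)\exp\Big(Lg(u)-\frac u4\int_0^LU_\tau\,\mathrm d\tau\Big)\mathbb I\{\min_\tau U_\tau>0\}.$$

The function $f$ is the ground state of the Feynman-Kac semigroup with potential $ux/4$ and killing at zero. Condition on $U_\tau$ and apply this fact forwards and backwards in time, using reversibility. The conditional mean of the weight is then $f(U_\tau)^2$. So the reweighted law is a probability measure under which every $U_\tau$ has density $\psi^2$.

Its relative entropy is the mean of the logarithm of the weight, namely $\int f^2\ln(f^2)\,\phi+L\mathcal E$. The Gaussian logarithmic Sobolev inequality (Gross 1975) bounds the first term by $2\int f'^2\phi=4\mathcal E$. Take $Z_k=\sqrt{t_k}\,U_{\ln(t_k/t_1)}$ under the new law. Passing to a function of the path cannot increase relative entropy, so $\mathcal D(\boldsymbol Z)\le(L+4)\mathcal E$.

Using $\psi$ as a test function gives $g(v)\le g(u)+(v-u)\omega_1/4$. Choose $v=C(1+u)$, with an absolute constant $C$ so large that $g(v)\ge2g(u)$. Then $\omega_1\ge4g(u)/v$, which proves the bound on $\omega_1$.

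For $u\le1$, (9) gives $\omega_2\le8g(u)+2$. For $u\ge1$, multiply the eigenvalue equation by $x\psi$ and integrate. Since $-\int x\psi\psi''=\int x\psi'^2\ge0$, we obtain $u\omega_2\le(4g(u)+1)\omega_1$. As $\omega_1\le\sqrt{\omega_2}$, it follows that $\omega_2\le(4g(u)+1)^2/u^2$, which is bounded. □

The next result replaces the product of the multipliers by a function of their weighted sum. The number of dates does not appear in it.

**Theorem 3 (Arbitrary Dates)** Let $\Sigma_{ij}=\min\{t_i,t_j\}$ and $L=\ln(t_d/t_1)$.

(a) Every threshold satisfies

$$\ln c(\boldsymbol l)\le(L+4)\,g\Big(\frac4{L+4}\sum_k\lambda_k\sqrt{t_k}\Big).$$

(b) With $u=2\gamma/\sqrt{L+4}$, we have $\Lambda(\gamma)\le(L+4)g(u)$. The threshold $l_k=u\sqrt{t_k}$ has index at most $\gamma$, and it satisfies $\liminf\ln c(\boldsymbol l)\ge Lg(u)$ as the mesh tends to zero with $t_1$ and $t_d$ fixed.

(c) Every threshold satisfies (3).

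*Proof.* Lemmas 1 and 2 give, for every $u\ge0$,

$$\ln c(\boldsymbol l)\le(L+4)\big(g(u)-u\omega_1/4\big)+\omega_1\sum_k\lambda_k\sqrt{t_k}.$$

Choosing $u$ so that the terms in $\omega_1$ cancel proves (a). By (8), $\sum_k\lambda_k\sqrt{t_k}\le\|\boldsymbol x^*\|\sqrt{L+4}/2$, which gives the upper bound in (b).

For $l_k=u\sqrt{t_k}$, (8) gives $\|\boldsymbol x^*\|\le\|\boldsymbol l\|\le\gamma$. By continuity of paths, $\ell$ converges to the probability in (10). Since $\overline\Phi(u)\le e^{-u^2/2}$ and $\gamma^2/2=u^2/2+Lu^2/8$, the lower bound follows from (1).

For (c), define $u$ by $\ln(1/\ell)=(L+4)u^2/8$. The index is at most $\sqrt{2\ln(1/\ell)}$, so (b) gives $\ln c\le(L+4)g(u)$. Also, $\ln c\le\ln(1/\ell)$ by (1). By (11), $g(u)\le A(u)$ when $A(u)\ge2a^3/15=1.70\ldots$. A direct calculation gives $u^2/8\le A(u)$ when $A(u)\le a^{3/2}/2=1.78\ldots$. These ranges overlap, so $\ln c\le(L+4)A(u)$ in every case. This is (3). □

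For a numerical illustration, take the option in (Botev, Mackinlay, and Chen 2017), where $\gamma\approx4.40$ and $L=\ln264$. Only the last constraint is active, and their estimate $\ell\approx1.88\times10^{-6}$ gives $c\approx33$. Here $u\approx2.844$ lies between the largest zeros of $\mathrm{He}_4$ and $\mathrm{He}_5$, so monotonicity and concavity give $1.475<g(u)<1.480$. With the same index, and arbitrarily fine monitoring between the same first and last dates, the worst-case cost therefore lies between $3.7\times10^3$ and $1.5\times10^6$.

## 6 EQUALLY SPACED MONITORING DATES

Theorem 3 need not be sharp on a given grid, because the early dates may be too sparse to imitate continuous monitoring. We now account for this when the dates are equally spaced. By Brownian scaling we may take $t_k=k$. Define

$$n=\lceil1+\gamma^{2/3}\rceil,\qquad M=\ln(d/n),\qquad s_k=\min\{k/\sqrt n,\ \sqrt k\}.$$

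**Theorem 4 (Equally Spaced Dates)** Let $t_k=k$ and $\gamma>0$. All implied constants below are absolute.

(a) If $d\le\gamma^{2/3}$, then $0.9\,d\le\Lambda(\gamma)-d\ln(\gamma/d^{3/2})\le3d$.

(b) If $M\ge1$ and $u=2\gamma/\sqrt{M+4}$, then

$$\Lambda(\gamma)=Mg(u)\big(1+\mathcal O(M^{-1/3})\big).$$

The threshold $u\boldsymbol s$ has index at most $\gamma$, and $\ln c(u\boldsymbol s)$ satisfies the same estimate.

(c) If, in addition to the hypothesis of (b), $u\ge1$, then the angle between $\boldsymbol l_\gamma$ and $\boldsymbol s$ is $\mathcal O(M^{-1/6})$.

*Proof.* For $0<\delta\le1$, let $Z_1,\dots,Z_j$ be independent, with $Z_k$ uniform on $[0,\delta k/j]$. Their increments are at most one in absolute value, and $j^j/j!\le e^j$. Their relative entropy with respect to $(W_1,\dots,W_j)$ is therefore at most

$$\sum_{k=1}^j\Big(\ln\frac{j}{\delta k}+\frac12\ln(2\pi)+\frac12\Big)\le j\ln\frac1\delta+\frac52j.\tag{12}$$

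For (a), take $j=d$ and $\delta=d^{3/2}/\gamma$. Then $\gamma\|\mathbb E\boldsymbol Z\|=d/2$, and Lemma 1 gives the upper bound. For the lower bound take $\boldsymbol l=\Sigma\boldsymbol\lambda$ with all $\lambda_k=\gamma/d^{3/2}$, so that $\boldsymbol\lambda^\top\Sigma\boldsymbol\lambda\le\gamma^2$. Since $\phi_\Sigma\le(2\pi)^{-d/2}$, we have $\ln c(\boldsymbol l)=\Psi(\boldsymbol\lambda)\ge\frac d2\ln(2\pi)+\sum_k\ln\lambda_k$.

*Upper bound in (b).* As in (8), $\|\boldsymbol s\|^2\le(M+4)/4$. Take $(Z_n,\dots,Z_d)$ from Lemma 2 applied to the dates $n,\dots,d$. Independently, take $Z_1,\dots,Z_{n-1}$ as in (12), with $j=n-1$ and $\delta=\min\{1,\omega_1\sqrt n\}$. Since $n\ge2$, we have $\mathbb E\boldsymbol Z\le\omega_1\boldsymbol s$. Since $u\le\gamma$ and $n\ge(1+\gamma)^{2/3}$, Lemma 2 gives $\delta\ge\min\{1,C_1\}$.

The density of $(W_1,\dots,W_d)$, divided by the product of the densities of these two blocks of $W$, equals

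$$\frac{\phi(z_n-z_{n-1})}{n^{-1/2}\phi(z_n/\sqrt n)}\ge\exp\big(-(z_n-z_{n-1})^2/2\big).$$

So $\mathcal D(\boldsymbol Z)$ exceeds the sum of the two block entropies by at most $\frac12\mathbb E(Z_n-Z_{n-1})^2\le\frac12(1+n\omega_2)$. Therefore

$$\mathcal D(\boldsymbol Z)\le(M+4)\big(g(u)-u\omega_1/4\big)+\mathcal O(n).$$

Let $\vartheta$ be the angle between $\boldsymbol l_\gamma$ and $\boldsymbol s$. The multiplier $\boldsymbol\lambda$ of $\boldsymbol l_\gamma$ is positive, so $\cos\vartheta>0$ and

$$\boldsymbol\lambda^\top\mathbb E\boldsymbol Z\le\omega_1\langle\boldsymbol l_\gamma,\boldsymbol s\rangle\le(M+4)\frac{u\omega_1}4\cos\vartheta.$$

Also $n\le2+(u/2)^{2/3}(M+4)^{1/3}=\mathcal O(M^{1/3}g(u))$. Lemma 1 now yields

$$\Lambda(\gamma)\le Mg(u)-M\frac{u\omega_1}{4}(1-\cos\vartheta)+\mathcal O\big(M^{1/3}g(u)\big).\tag{13}$$

*Lower bound in (b).* The index of $u\boldsymbol s$ is at most $u\|\boldsymbol s\|\le\gamma$. Put $\eta=(M(1+u))^{-1/3}$, and note that $u/\eta\le2\gamma(1+\gamma)^{1/3}\le2n^2$. For $k\ge n$, the function $u\sqrt t$ thus exceeds its chord on $[k,k+1]$ by at most $uk^{-3/2}/32\le\eta\sqrt k/2$.

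The deviations of $W$ from its own chords are Brownian bridges, independent of each other and of the values of $W$ at the integers. The bridge on $[k,k+1]$ stays above $-\eta\sqrt k/2$ with probability $1-e^{-\eta^2k/2}$, and

$$-\sum_{k\ge1}\ln\big(1-e^{-\eta^2k/2}\big)\le-\frac2{\eta^2}\int_0^\infty\ln(1-e^{-y})\,\mathrm dy\le\frac4{\eta^2}.$$

If $\boldsymbol Y\ge u\boldsymbol s$ and these bridge events occur for $n\le k<d$, then $W_t\ge(u-\eta)\sqrt t$ on $[n,d]$. By (10),

$$\ell(u\boldsymbol s)\le e^{4/\eta^2}\,\overline\Phi(u-\eta)\,e^{-MG(u-\eta)}.$$

Chernoff's bound gives $\overline\Phi(u-\eta)\le\exp(-u^2/2+u\eta)$. Further,

$$G(u)+\frac14=\min_\psi\int_0^\infty\Big\{\frac12\psi'^2+\frac{(x+u)^2}8\psi^2\Big\}\mathrm dx,$$

so $\sqrt{G+1/4}$ is Lipschitz with constant $8^{-1/2}$ by Minkowski's inequality. Hence $G(u)-G(u-\eta)=\mathcal O(\eta(1+u))$. Subtracting $\gamma^2/2=u^2/2+Mu^2/8$ from $\ln(1/\ell(u\boldsymbol s))$, we obtain

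$$\Lambda(\gamma)\ge\ln c(u\boldsymbol s)\ge Mg(u)-\mathcal O\big(\eta^{-2}+M\eta(1+u)\big)=Mg(u)-\mathcal O\big(M^{2/3}g(u)\big).\tag{14}$$

Together, (13) and (14) prove (b).

For (c), Lemma 2 shows that $u\omega_1/g(u)$ is bounded away from zero when $u\ge1$. Comparing (13) with (14) then gives $1-\cos\vartheta=\mathcal O(M^{-1/3})$. □

Adding a date with multiplier zero can only increase $\Psi$, so $\Lambda$ is nondecreasing in $d$. For $\gamma\ge1$ it follows that $\Lambda(\gamma)=\Theta(\gamma^{2/3})$ in the range between (a) and (b). The product of the multipliers thus describes the worst case up to about $\gamma^{2/3}$ dates. Beyond that point, the leading term depends on $d$ only through its logarithm.

**Corollary 2 (Sharp Constants)** Let the dates be equally spaced.

(a) If $M\to\infty$ and $\gamma^2/M\to\infty$, then $\Lambda(\gamma)\simeq\frac a2(\gamma M)^{2/3}$. At the hardest threshold,

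$$\ln R\ge\big(2-2^{2/3}-o(1)\big)\Lambda(\gamma),\qquad\inf_q\ln R_q\ge\big(\tfrac13-o(1)\big)\Lambda(\gamma),$$

where the infimum is over all mixtures of shifts.

(b) If $\gamma=\frac v2\sqrt{\ln d}$ with $v>0$ fixed and $d\to\infty$, then the hardest threshold has $\ell=d^{-G(v)+o(1)}$ and $c=d^{\,g(v)+o(1)}$. Consequently, the constant $a/2^{2/3}$ in (3) cannot be reduced.

*Proof.* In (a) we have $u\to\infty$, and the asymptotics of $\Lambda$ follow from Theorem 4(b) and (11). Multiplying $\gamma$ by a fixed $\zeta>0$ changes $M$ by $\mathcal O(1)$, so $\Lambda(\zeta\gamma)\simeq\zeta^{2/3}\Lambda(\gamma)$. Theorem 1(b) gives $(1-\zeta)\gamma\rho\le\Lambda(\gamma)-\Lambda(\zeta\gamma)$. Letting $\zeta\uparrow1$ after passing to the limit, we find $\gamma\rho\le(\frac23+o(1))\Lambda$. Then $\rho^2/\Lambda=\mathcal O(\Lambda/\gamma^2)\to0$, and Theorem 1(c) gives both lower bounds.

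In (b) we have $M\simeq\ln d$ and $u\to v$, so $\Lambda\simeq g(v)\ln d$ and $\ln(1/\ell)=\Lambda+\gamma^2/2\simeq G(v)\ln d$. Any constant valid in (3) is therefore at least $g(v)/G(v)^{1/3}$. By (11), this ratio tends to $a/2^{2/3}$ as $v\to\infty$. □

For instance, $v=1$ gives a barrier with survival probability $d^{-1+o(1)}$ on which the sampler needs $d^{7/8+o(1)}$ steps. Plain rejection sampling, with no shift at all, needs $d^{1+o(1)}$ trials.

## 7 CONCLUSIONS

The hardest threshold for the mean-shift sampler is the one whose mean overshoot is a positive multiple of itself. For Brownian motion with many equally spaced dates, a barrier that is a square root after a linear start attains the largest log-cost to leading order, and that log-cost is given by a one-dimensional eigenvalue. For every process satisfying Assumption 1, polynomial mixing holds on each fixed grid but fails uniformly over grids and thresholds. No mixture of mean shifts restores it.

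Some constants remain unknown. In the regime of Corollary 2(a), we have located the worst-case value of $\ln R$ only between $(2-2^{2/3}-o(1))\Lambda$ and $\Lambda$. We have found only the order of $\Lambda$ when $d$ is comparable to $\gamma^{2/3}$, and likewise for processes other than Brownian motion. Equation (5) suggests that $t^H$ plays the role of the square root for fractional Brownian motion, but we have not proved this.
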